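\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumerate}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\N}{\mathbb{N}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\pair}[1]{\langle #1\rangle}

\title{The Invariance Constant of Two G\"odel Numberings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In 2005, Calude and J\"urgensen attached to each G\"odel numbering $g$ a complexity measure $\delta_g$, based on the program-size complexity $H$. A change of numbering alters it by at most a constant, and Grenet made this invariance one of the axioms of an acceptable complexity measure. We ask what the constant says about the two numberings. When the numberings and their decodings are primitive recursive, we prove that $\limsup_x(\delta_{g'}(x)-\delta_g(x))$ equals $\limsup_x H(g'(x)\mid g(x))$, up to an error bounded independently of the numberings. For arbitrary computable numberings, no function of the first quantity bounds the second. We determine the oracles relative to which a bound holds. They are exactly the high oracles for numberings with decidable range, and exactly those computing the halting problem for all numberings.
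\end{abstract}

\section{Introduction}\label{sec-intro}

In 1974, Chaitin \cite{chaitin} suggested that the complexity of a theory limits the complexity of its theorems. Calude and J\"urgensen \cite{cj} proposed a measure meant to express this principle. In the form given by Grenet \cite{grenet}, it assigns to a formula $x$ over an alphabet of $i$ letters the number
\[\delta_g(x)=H(g(x))-\lceil\log_2(i)\cdot|x|\rceil,\]
where $g$ is a G\"odel numbering and $H$ is the program-size complexity. The link between $\delta_g$ and provability has been disputed \cite{salehi}, and we do not rely on it. We are concerned with the role of $g$.

For two numberings $g$ and $g'$, the difference $\delta_{g'}-\delta_g$ is bounded \cite[Corollary 4.5]{cj}. This is an instance of the invariance of complexity under computable recoding (see \cite[Section 1.3]{levin}). Grenet requires the same property of every \emph{acceptable complexity measure}, and he asks whether the difference vanishes on all but finitely many formulae \cite[Definition 4.2 and Section 7]{grenet}.

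The reason for invariance is that one code can be translated into the other. This suggests a converse question, which does not seem to have been considered.
\begin{quote}
If two G\"odel numberings give nearly the same complexities, must the code of a formula in one of them be easy to describe from its code in the other?
\end{quote}
Finitely many exceptions have to be allowed, since exchanging two unrelated codes of equal complexity does not change $\delta_g$. We therefore compare
\[D(g,g')=\limsup_x\bigl(\delta_{g'}(x)-\delta_g(x)\bigr)
\quad\text{and}\quad
E(g,g')=\limsup_x H\bigl(g'(x)\mid g(x)\bigr).\]
We write $E^A$ for the second quantity relativized to an oracle $A$. Both quantities are finite, so the question is about bounds that do not depend on $g$ and $g'$. Invariance is the inequality $D\le E+O(1)$. The converse depends on the class of numberings.
\begin{enumerate}[(i)]
\item For primitive recursive numberings with primitive recursive decodings, $D=E+O(1)$. The same holds under any fixed computable bound on the translation time (Theorem \ref{thm-fast}).
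\item For numberings with decidable range, $E^A\le D+O(1)$ holds if and only if $A$ is high (Theorem \ref{thm-high}).
\item For all numberings, $E^A\le D+O(1)$ holds if and only if $A$ computes the halting problem (Theorem \ref{thm-complete}).
\end{enumerate}
When the inequality in (ii) or (iii) fails, $E^A$ is unbounded on pairs whose measures differ everywhere by at most a fixed constant.

The closest earlier results concern limit complexities. Extending a theorem of Vereshchagin \cite{ver}, Bienvenu, Muchnik, Shen and Vereshchagin \cite{bmsv} proved that $\limsup_a H(r\mid a)=H^{\emptyset'}(r)+O(1)$ for all strings $r$. Downey, Liu, Ng and Turetsky \cite{dlnt} then proved that
\begin{equation}\label{eq-dlnt}
\limsup_a\bigl(H(\pair{a,r})-H(a)\bigr)=H^{\emptyset'}(r)+O(1).
\end{equation}
Together, these give (i) for the translations that attach a fixed string $r$ to each code. A general translation may add information that varies with the code, and it may remove other information at the same time. The two effects could cancel in $D$. Result (i) shows that under a time bound this cancellation does not affect the upper limit, and results (ii) and (iii) show that without one it can. Our proof borrows an accounting idea from \cite[Proposition 5.2]{dlnt}, but it does not need the semi-low sets used there.

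Section \ref{sec-prereq} fixes the notation and lists the known results we use. Section \ref{sec-D} proves a converse to invariance in which a bound on the translation time is given as a condition. Section \ref{sec-fast} deduces (i), and Section \ref{sec-oracle} proves (ii) and (iii).

\section{Prerequisites and notations}\label{sec-prereq}

Let $X_i$ be an alphabet of $i\ge2$ letters, with $X_2=\{0,1\}$. We fix an infinite primitive recursive language $L\subseteq X_i^*$, for instance $X_i^*$ itself or the set of well-formed formulae. A \emph{G\"odel numbering} is a computable injection $g:L\to X_2^*$. A \emph{decoding} of $g$ is a total function $f$ with $f(g(x))=x$ for all $x\in L$.

Binary strings are identified with natural numbers in length-lexicographic order, and $\pair{\cdot,\cdot}$ is the Cantor pairing bijection. The bitwise sum modulo $2$ of two strings of equal length is $u\oplus v$. \emph{Almost all} means all but finitely many. We write $W_e$ for the $e$-th computably enumerable (c.e.) set, $A'$ for the Turing jump of $A$, and $I{\restriction}m$ for the first $m$ bits of the characteristic sequence of $I$. An oracle $A$ is \emph{high} if $\emptyset''\le_T A'$; we do not require $A\le_T\emptyset'$.

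We fix a universal self-delimiting machine $U$, and $H(b)$ is the length of its shortest binary program for $b$. The complexity of $b$ with condition $a$ and oracle $A$ is $H^A(b\mid a)$. The condition is the string $a$ itself, not a shortest program for it. Let $p_0,p_1,\dots$ be a computable enumeration of the domain of $U$ without repetitions, and let
\[H(b)[s]=\min\{|p_r| : r\le s\text{ and }U(p_r)=b\},\]
where $\min\emptyset=\infty$. This is computable and non-increasing in $s$, and it is eventually equal to $H(b)$.

We use three basic facts, which can be found in \cite{dh}. The first is $H(b)\le H(a)+H(b\mid a)+O(1)$. The second is Kraft's inequality $\sum_b2^{-H^A(b\mid a)}\le1$. The third is the Coding Theorem: if $P(b\mid a)\ge0$ is lower semicomputable relative to $A$ and $\sum_bP(b\mid a)\le1$ for all $a$, then
\[H^A(b\mid a)\le-\log_2P(b\mid a)+O(1),\]
with a constant independent of $a$ and $b$. The last two facts also hold without the condition $a$.

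The following results are needed only in Section \ref{sec-oracle}. The last two are stated in relativized form.

\begin{theorem}[Martin \cite{martin}]\label{thm-martin}
An oracle is high if and only if it computes a function $T$ such that, for every total computable $t$, we have $T(a)\ge t(a)$ for almost all $a$.
\end{theorem}

\begin{theorem}[{\cite[proof of Theorem 1]{bmsv}}]\label{thm-cover}
Let $S_{m,k}$ be uniformly $A$-c.e.\ sets with at most $M$ elements each. There are uniformly $A'$-c.e.\ sets $S_m$ with at most $M$ elements each such that $S_m$ contains every string that lies in $S_{m,k}$ for almost all $k$.
\end{theorem}

\begin{theorem}[Meyer, see \cite{loveland}]\label{thm-meyer}
Let $S_m$ be uniformly $B$-c.e.\ sets of bounded size. If $I{\restriction}m\in S_m$ for all $m$, then $I\le_T B$.
\end{theorem}

\section{The functions $D$ and $E$}\label{sec-D}

The length term of $\delta_g$ does not depend on $g$, so it disappears when two numberings are compared.

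\begin{definition}\label{def-DE}
Let $g$ and $g'$ be G\"odel numberings. The \emph{translation} from $g$ to $g'$ is the partial computable injection $\pi=g'\circ g^{-1}$, with domain $g(L)$. We set
\[D(g,g')=\limsup_{a\in\dom\pi}\bigl(H(\pi(a))-H(a)\bigr),\qquad
E^A(g,g')=\limsup_{a\in\dom\pi}H^A(\pi(a)\mid a),\]
and $E=E^\emptyset$. The numberings are \emph{$c$-close} if $|\delta_g(x)-\delta_{g'}(x)|\le c$ for every $x\in L$.
\end{definition}

Both quantities are integers. The first basic fact gives
\begin{equation}\label{eq-easy}
D(g,g')\le E(g,g')+O(1),
\end{equation}
with a constant independent of $g$ and $g'$. All our bounds in the other direction come from the next theorem.

\begin{theorem}\label{thm-main}
There is a constant $C$ with the following property. Let a program compute a partial injection $\pi$ with running time $t$, and let $c$ be an integer such that
\[H(\pi(a))\le H(a)+c\quad\text{for almost all }a\in\dom\pi.\]
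Then, for almost all $a\in\dom\pi$,
\[H(\pi(a)\mid a,s)\le c+C\quad\text{for every }s\ge t(a).\]
\end{theorem}

We build one procedure that guesses $\pi(a)$ from $a$ and $s$ without knowing $\pi$. It consults all programs in a fixed order. When they propose too many different values, it gives $a$ a short description. If all these programs respect their bounds, then all the proposed values get short descriptions too, and Kraft's inequality limits how often this can happen. A program is ignored while too many of the descriptions expected from it are missing. Allowing each program a fixed amount of unpaid weight, and charging the rest to the universal machine, is the idea we take from \cite{dlnt}.

\paragraph{The candidates.}
Let $(e_j,a_j,c_j)_{j\ge1}$ be an effective list of all triples made of a program, a natural number and an integer, arranged with repetitions so that $|c_j|\le j$. We call $j$ a \emph{candidate}. Let $R_{j,s}$ be the function computed by $e_j$, restricted to the inputs $a$ with $a_j\le a\le s$ on which it halts within $s$ steps. Let $\pi_{j,s}=R_{j,s'}$, where $s'\le s$ is largest such that $R_{j,s'}$ is injective. Then $\pi_j=\bigcup_s\pi_{j,s}$ is always a partial injection. The candidate $j$ is \emph{correct} if $H(\pi_j(a))\le H(a)+c_j$ for all $a\in\dom\pi_j$.

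\paragraph{The construction.}
It depends on an integer $k\ge1$, chosen later. Put $\ell_J=J^2+J$. The construction creates \emph{tests}. A test is a triple $(a,J,F)$ with $F\subseteq\{1,\dots,J\}$ and $a\in\dom\pi_j$ for all $j\in F$. Its \emph{level} is $J$, its \emph{weight} is $2^{-\ell_J}$, and its \emph{targets} are the strings $\pi_j(a)$ for $j\in F$. A candidate $j$ \emph{owes} this test at stage $n$ if $j\in F$ and
\[H(\pi_j(a))[n]>\ell_J+k+c_j.\]
The \emph{debt} of $j$ at stage $n$ is the total weight of the tests created before stage $n$ that $j$ owes at stage $n$. The candidate $j$ is \emph{trusted} at stage $n$ if this debt is at most $2^{-j}$.

At stage $n=\pair{a,s}$, let $Z$ be the set of trusted candidates $j\le n$ such that $\pi_{j,s}(a)$ is defined. For $F\subseteq Z$, put
\[w_F(b)=\max\{2^{-c_j} : j\in F\text{ and }\pi_j(a)=b\},\]
where $\max\emptyset=0$. Call $F$ \emph{overloaded} if $\sum_bw_F(b)>2^{k+1}$. There are two cases.
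\begin{itemize}
\item If $Z$ is not overloaded, put $Q(b\mid a,s)=2^{-k-1}w_Z(b)$.
\item Otherwise, let $J$ be least such that $F=Z\cap\{1,\dots,J\}$ is overloaded. We say that the stage has \emph{level} $J$. Put $Q(b\mid a,s)=2^{-k-1}w_{F\setminus\{J\}}(b)$. Create the test $(a,J,F)$, unless it shares a target with an earlier test of level $J$.
\end{itemize}
The construction is computable, uniformly in $k$, and $\sum_bQ(b\mid a,s)\le1$ for all $a$ and $s$.

\begin{lemma}\label{lem-weight}
For every $k$, the total weight of all tests is at most $3$.
\end{lemma}

\begin{proof}
Fix a stage $n$ and consider the tests created before it.

The debt of $j$ can increase only when a test $(a,J,F)$ with $j\in F$ is created. At that stage $j$ is trusted, and the new test has weight $2^{-\ell_J}\le2^{-j}$. So the debt of $j$ never exceeds $2\cdot2^{-j}$. Hence the tests owed by some candidate at stage $n$ have total weight at most $2$.

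Let $(a,J,F)$ be a test that nobody owes at stage $n$. To each of its targets $b$, charge the amount $2^{-\ell_J-k}w_F(b)$. This amount equals $2^{-(\ell_J+k+c_j)}$ for some $j\in F$ with $\pi_j(a)=b$, so it is at most $2^{-H(b)}$. As $F$ is overloaded, the charges made by the test add up to more than twice its weight.

Now fix $b$. It receives at most one charge from each level. A charge from level $J$ has the form $2^{-k-r}$ with $J^2\le r\le J^2+2J$, because $|c_j|\le J$. These ranges of $r$ are pairwise disjoint. So the charges to $b$ are distinct powers of two, each at most $2^{-H(b)}$, and their sum is at most $2\cdot2^{-H(b)}$. By Kraft's inequality, all the charges add up to at most $2$. Hence the tests that nobody owes have total weight at most $1$.
\end{proof}

We can now choose $k$. Let $\mu_k(a)$ be the total weight of the tests with first component $a$ in the construction with parameter $k$. The function $a\mapsto\sum_k\mu_k(a)/(3k(k+1))$ is lower semicomputable, and its sum is at most $1$. By the Coding Theorem, every test $(a,J,F)$ of the $k$-th construction satisfies $H(a)\le\ell_J+2\log_2k+O(1)$, with a constant independent of $k$. We fix $k$ so large that
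\begin{equation}\label{eq-test}
H(a)\le\ell_J+k\quad\text{for every test }(a,J,F).
\end{equation}

\begin{lemma}\label{lem-trust}
Every correct candidate is trusted at almost all stages.
\end{lemma}

\begin{proof}
Let $j$ be correct, and let $(a,J,F)$ be a test with $j\in F$. By \eqref{eq-test}, $H(\pi_j(a))\le\ell_J+k+c_j$. So $j$ owes this test at finitely many stages only. By Lemma \ref{lem-weight}, there is a finite set of tests outside which the total weight is at most $2^{-j}$. From some stage on, $j$ owes no test of this finite set, and it is then trusted.
\end{proof}

\begin{lemma}\label{lem-level}
For every $J$, there are only finitely many $a$ such that some stage $\pair{a,s}$ has level $J$.
\end{lemma}

\begin{proof}
All tests of level $J$ have the same weight, so there are finitely many of them by Lemma \ref{lem-weight}. Let $B$ be the finite set of their targets. At a stage $\pair{a,s}$ of level $J$, either a test is created, or it is prevented by a shared target. In both cases $\pi_j(a)\in B$ for some $j\le J$. Each $\pi_j$ is injective, so this leaves finitely many possibilities for $a$.
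\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-main}]
Choose a candidate $j$ such that $e_j$ is the given program, $c_j=c$, and $a_j$ exceeds all exceptions to the hypothesis. Then $j$ is correct. By Lemmas \ref{lem-trust} and \ref{lem-level}, the following holds for almost all $a$ and for every $s$: the stage $n=\pair{a,s}$ satisfies $n\ge j$, the candidate $j$ is trusted at this stage, and the stage has either no level or a level greater than $j$.

Take such an $a\in\dom\pi$ with $a\ge a_j$. Let $s\ge t(a)$ and $s'=\max(a,s)$. At stage $\pair{a,s'}$, the candidate $j$ belongs to the set used to define $Q$. Hence
\[Q(\pi(a)\mid a,s')\ge2^{-c-k-1}.\]
The Coding Theorem, applied to $Q(b\mid a,\max(a,s))$, gives $H(\pi(a)\mid a,s)\le c+C$. Neither $Q$ nor $k$ depends on $\pi$ or $c$, so $C$ does not.
\end{proof}

Two consequences make no mention of running times. The first limits the number of numberings that can be close to a given one.

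\begin{corollary}\label{cor-kraft}
Let $g,g_1,\dots,g_m$ be G\"odel numberings, and suppose that $g_1(x),\dots,g_m(x)$ are pairwise distinct for infinitely many $x$. Then
\[\sum_{r=1}^m2^{-D(g,g_r)}\le2^C.\]
In particular, $D(g,g')\ge-C$ for all G\"odel numberings $g$ and $g'$.
\end{corollary}

\begin{proof}
Choose one such $x$ for which $g(x)$ is not an exception in Theorem \ref{thm-main} for any of the $m$ translations. For large $s$, we have $H(g_r(x)\mid g(x),s)\le D(g,g_r)+C$ for all $r$. Now apply Kraft's inequality.
\end{proof}

This bears on Grenet's question about exact equality. In a family of numberings with pairwise disjoint ranges, at most $2^C$ members can have measures that agree almost everywhere with a given $\delta_g$.

The second consequence is an incompleteness theorem in the style of \cite{chaitin}, in which the constant is the same for all theories.

\begin{corollary}\label{cor-incompl}
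Let $\mathcal F$ be a sound c.e.\ theory of arithmetic. There are only finitely many strings $b$ for which $\mathcal F$ proves a statement ``$H(a)>H(b)+C$'' with $a$ a specific string.
\end{corollary}

\begin{proof}
Suppose there are infinitely many. Enumerate the pairs $(a,b)$ for which the statement is provable, and keep a pair when it differs in both coordinates from every pair already kept. By soundness, each $a$ occurs with finitely many $b$, so infinitely many pairs are kept. They form the graph of a partial computable injection $\pi$ with $H(\pi(a))\le H(a)-C-1$. Theorem \ref{thm-main} then gives a negative conditional complexity, which is impossible.
\end{proof}

\section{Numberings with a time bound}\label{sec-fast}

When a bound on the translation time is known in advance, the condition $s$ in Theorem \ref{thm-main} can be removed.

\begin{theorem}\label{thm-fast}
For every total computable function $T$, there is a constant $C_T$ such that
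\[|D(g,g')-E(g,g')|\le C_T\]
whenever some program computes the translation from $g$ to $g'$ within $T(a)$ steps for almost all $a\in g(L)$. In particular, one constant works for all pairs of primitive recursive G\"odel numberings with primitive recursive decodings.
\end{theorem}

\begin{proof}
Let $\pi$ be the translation. Apply Theorem \ref{thm-main} with $c=D(g,g')$ and $s=T(a)$. For almost all $a\in g(L)$,
\[H(\pi(a)\mid a)\le H(\pi(a)\mid a,T(a))+O(1)\le D(g,g')+O(1),\]
where the constants depend on $T$ but not on $g$ or $g'$. The other inequality is \eqref{eq-easy}.

For the last assertion, let $f$ be a primitive recursive decoding of $g$. On input $a$, compute $x=f(a)$. If $x\in L$ and $g(x)=a$, output $g'(x)$, and otherwise diverge. This program computes $\pi$, and on $g(L)$ its running time has a primitive recursive bound. So we may take for $T$ a fixed computable function $T_0$ that eventually exceeds every primitive recursive function, such as Ackermann's.
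\end{proof}

\begin{example}
Let $g$ be a bijective G\"odel numbering, let $r$ be a string, and put $g'(x)=\pair{g(x),r}$. The translation $a\mapsto\pair{a,r}$ is primitive recursive. Theorem \ref{thm-fast} with $T=T_0$ gives
\[\limsup_a\bigl(H(\pair{a,r})-H(a)\bigr)=\limsup_aH(r\mid a)+O(1),\]
with a constant independent of $r$. By \cite[Theorem 3]{bmsv}, the right-hand side is $H^{\emptyset'}(r)+O(1)$. This recovers the formula \eqref{eq-dlnt} of Downey, Liu, Ng and Turetsky.
\end{example}

\section{Arbitrary numberings}\label{sec-oracle}

Without a fixed time bound, an oracle can supply the number $s$. The next two theorems show that the oracles able to do so are the only ones for which $E^A$ can be bounded in terms of $D$.

\begin{theorem}\label{thm-high}
For an oracle $A$, the following are equivalent.
\begin{enumerate}[(i)]
\item $A$ is high.
\item There is a constant $C_A$ such that $E^A(g,g')\le D(g,g')+C_A$ for all G\"odel numberings $g,g'$ with decidable range.
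\item For every $c$ there is $d$ such that $E^A(g,g')\le d$ for all $c$-close bijective G\"odel numberings $g,g'$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm-complete}
For an oracle $A$, the following are equivalent.
\begin{enumerate}[(i)]
\item $\emptyset'\le_T A$.
\item There is a constant $C_A$ such that $E^A(g,g')\le D(g,g')+C_A$ for all G\"odel numberings $g,g'$.
\item For every $c$ there is $d$ such that $E^A(g,g')\le d$ for all $c$-close G\"odel numberings $g,g'$.
\end{enumerate}
\end{theorem}

In both theorems, the main task is to prove that (iii) implies (i). For this we need to hide information in a translation while keeping the complexities almost unchanged.

\begin{definition}
A \emph{predictor} is a total computable function $\gamma:\N^2\to X_2^*$ such that the length of $\gamma(n,s)$, written $l(n)$, does not depend on $s$. It \emph{predicts} a partial computable function $h$ if there is a partial computable $t$ with $\dom t=\dom h$ such that $\gamma(n,s)=h(n)$ for all $n\in\dom h$ and all $s\ge t(n)$.
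\end{definition}

We mask $h(n)$ with a one-time pad $u$, and let the translation exchange $u$ and $u\oplus h(n)$. Programs enumerated before stage $t(n)$ can be inspected when the translation is defined. A program enumerated later reveals a stage beyond $t(n)$, and hence reveals $h(n)$.

\begin{lemma}\label{lem-mask}
Let $\gamma$ be a predictor and $A$ an oracle. There are constants $c$ and $c'$ with the following property. For every $h$ with infinite domain that $\gamma$ predicts, there are $c$-close G\"odel numberings $g,g'$ such that
\[\limsup_{n\in\dom h}H^A(h(n)\mid n)\le E^A(g,g')+c'.\]
If $\dom h$ is decidable, then $g$ and $g'$ can be taken bijective.
\end{lemma}

\begin{proof}
Below, $u$ and $v$ range over the strings of length $l(n)$. There is a constant $c_1$, depending only on $\gamma$, such that
\begin{equation}\label{eq-block}
H(\pair{n,u})\le H(n)+l(n)+c_1
\qquad\text{and}\qquad
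\sum_u2^{-H(\pair{n,u})}\le2^{c_1-H(n)}.
\end{equation}
For the first inequality, append $u$ to a program for $n$. The second is the Coding Theorem applied to the sum as a function of $n$. By the second inequality, at most a quarter of the strings $u$ satisfy $H(\pair{n,u})\le H(n)+l(n)-c_1-2$. Put $c_2=2c_1+2$. For each $n\in\dom h$, it follows that
\[\bigl|H(\pair{n,u})-H(\pair{n,u\oplus h(n)})\bigr|\le c_2\]
for at least half of the strings $u$.

\emph{The numberings.} For $n\in\dom h$, let $G_{n,s}$ be the set of $u$ such that $H(\pair{n,u})[s]$ and $H(\pair{n,u\oplus h(n)})[s]$ are finite and differ by at most $c_2$. Let $\tau(n)$ be the least $s\ge t(n)$ such that $G_{n,s}$ contains at least half of the strings $u$. It exists by the previous paragraph. Put $G_n=G_{n,\tau(n)}$ and
\[Y=\{\pair{n,u} : n\in\dom h,\ u\in G_n\},\qquad
\pi(\pair{n,u})=\pair{n,u\oplus h(n)}.\]
The set $Y$ is infinite and c.e. Since $G_n$ is closed under $u\mapsto u\oplus h(n)$, the map $\pi$ is a partial computable involution of $Y$. Let $g$ be a computable bijection from $L$ onto $Y$, and let $g'=\pi\circ g$. If $\dom h$ is decidable, then so is $Y$. In that case we extend $\pi$ by the identity outside $Y$, and take instead for $g$ a computable bijection from $L$ onto $X_2^*$.

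\emph{Closeness.} Define a self-delimiting machine $V$ by
\[V(p_s)=\pair{n,u\oplus\gamma(n,s)}\quad\text{whenever }U(p_s)=\pair{n,u}\text{ with }|u|=l(n).\]
It depends only on $\gamma$. Let $c_3$ be such that $H(V(p))\le|p|+c_3$ for all $p\in\dom V$. Let $y=\pair{n,u}\in Y$, and let $p_s$ be a shortest program for $y$. If $s\le\tau(n)$, then
\[H(\pi(y))\le H(\pi(y))[\tau(n)]\le H(y)[\tau(n)]+c_2=H(y)+c_2.\]
If $s>\tau(n)$, then $\gamma(n,s)=h(n)$, so $V(p_s)=\pi(y)$ and $H(\pi(y))\le H(y)+c_3$. Since $\pi$ is an involution, $g$ and $g'$ are $c$-close for $c=\max(c_2,c_3)$.

\emph{Recovering $h$.} Put
\[P(v\mid n)=2^{-l(n)}\sum_u2^{-H^A(\pair{n,u\oplus v}\mid\pair{n,u})}.\]
This function does not depend on $h$ and is lower semicomputable relative to $A$. By Kraft's inequality, $\sum_vP(v\mid n)\le1$. Let $d=E^A(g,g')$. For almost all $n\in\dom h$, every $u\in G_n$ contributes at least $2^{-d}$ to the sum for $v=h(n)$. Hence $P(h(n)\mid n)\ge2^{-d-1}$, and the Coding Theorem gives $H^A(h(n)\mid n)\le d+c'$.
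\end{proof}

For the first theorem, the hidden information is an initial segment of a set of the same degree as $\emptyset''$.

\begin{proof}[Proof of Theorem \ref{thm-high}]
Suppose that $A$ is high, and let $T\le_T A$ be given by Theorem \ref{thm-martin}. If $g(L)$ is decidable, the running time of the translation $\pi$, extended by $0$ outside $g(L)$, is total computable. So it is at most $T(a)$ for almost all $a$. By Theorem \ref{thm-main},
\begin{equation}\label{eq-oracle}
H^A(\pi(a)\mid a)\le H(\pi(a)\mid a,T(a))+O(1)\le D(g,g')+O(1)
\end{equation}
for almost all $a\in g(L)$, with constants independent of $g$ and $g'$. This proves (ii), and (ii) clearly implies (iii).

Assume (iii). Let $I=\{e : W_e\text{ is infinite}\}$, so that $I\equiv_T\emptyset''$. For $n=\pair{m,k}$, let $\gamma(n,s)$ be the string of length $m$ whose bit of index $e<m$ is $1$ if and only if at least $k$ elements enter $W_e$ within $s$ steps. For each $m$, let $k_m$ exceed the size of every finite $W_e$ with $e<m$, and define
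\[h_m(\pair{m,k})=I{\restriction}m\quad\text{for }k\ge k_m.\]
The function $h_m$ is constant on an infinite decidable domain, so it is partial computable. For $n\in\dom h_m$, the string $\gamma(n,s)$ eventually reaches the value $h_m(n)$, and keeps it from the first such $s$ on. Hence the single predictor $\gamma$ predicts every $h_m$.

By Lemma \ref{lem-mask} and (iii), there is an integer $d$ such that, for every $m$,
\begin{equation}\label{eq-inf}
H^A(I{\restriction}m\mid\pair{m,k})\le d\quad\text{for almost all }k.
\end{equation}
The sets $S_{m,k}=\{v : H^A(v\mid\pair{m,k})\le d\}$ are uniformly $A$-c.e.\ and have at most $2^d$ elements. Theorem \ref{thm-cover} gives uniformly $A'$-c.e.\ sets $S_m$ of bounded size with $I{\restriction}m\in S_m$. By Theorem \ref{thm-meyer}, $I\le_T A'$. So $A$ is high.
\end{proof}

For the second theorem, we hide the position of the first halting program in a list. The induction at the end is in the style of the nonspeedup theorem for bounded queries \cite{bggo}.

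\begin{proof}[Proof of Theorem \ref{thm-complete}]
Suppose that $\emptyset'\le_T A$. Let $T(a)$ be the largest running time on input $a$ among the programs of index at most $a$ that halt on $a$, and $0$ if there is none. Then $T\le_T A$, and \eqref{eq-oracle} holds for every pair of G\"odel numberings. This proves (ii), and (ii) implies (iii).

Assume (iii). We code nonempty tuples $\bar z=(z_0,\dots,z_{M-1})$ of natural numbers bijectively by natural numbers, and we represent a position $r<M$ by the string $1^r0^{M-r}$. Let $\gamma(\bar z,s)$ be the least position $r$ such that $z_r$ enters $\emptyset'$ within $s$ steps, and position $0$ if there is none.

Let $r<M$, and let $\sigma$ be a tuple of length $r$ with no entry in $\emptyset'$. Let $h_{M,\sigma}$ be the function with constant value $r$, defined on the $M$-tuples $\bar z$ that extend $\sigma$ and satisfy $z_r\in\emptyset'$. Its domain is infinite and c.e. It is predicted by $\gamma$, where $t(\bar z)$ is the time at which $z_r$ enters $\emptyset'$. By Lemma \ref{lem-mask} and (iii), there is an integer $d$, independent of $M$ and $\sigma$, such that the sets
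\[S(\bar z)=\{q<M : H^A(1^q0^{M-q}\mid\bar z)\le d\}\]
satisfy
\begin{equation}\label{eq-first}
r\in S(\bar z)\quad\text{for almost all }\bar z\in\dom h_{M,\sigma}.
\end{equation}
These sets are uniformly $A$-c.e.\ and have at most $2^d$ elements. Fix $M>2^d$.

Suppose that $\emptyset'\not\le_T A$, so that the complement of $\emptyset'$ is not $A$-c.e. Call a tuple of length $r\le M$ \emph{good} if it has an extension $\bar z$ of length $M$ with $\{r,\dots,M-1\}\subseteq S(\bar z)$. Being good is an $A$-c.e.\ property. We show by downward induction on $r$ that every tuple $\sigma$ of length $r$ with no entry in $\emptyset'$ is good.

For $r=M$ there is nothing to prove. Let $r<M$. The set of numbers $z$ such that $(\sigma,z)$ is good is $A$-c.e., and by induction it contains the complement of $\emptyset'$. It therefore contains infinitely many elements of $\emptyset'$, since otherwise that complement would be $A$-c.e. These elements give infinitely many tuples $\bar z\in\dom h_{M,\sigma}$ with $\{r+1,\dots,M-1\}\subseteq S(\bar z)$. By \eqref{eq-first}, one of them also has $r\in S(\bar z)$. So $\sigma$ is good.

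In particular the empty tuple is good. Then some $S(\bar z)$ has $M>2^d$ elements, a contradiction.
\end{proof}

Taking $A=\emptyset$ in Theorem \ref{thm-high} shows that the constant of Theorem \ref{thm-fast} cannot be made independent of $T$. The hypothesis on the decodings in that theorem cannot be dropped either.

\begin{example}
Let $\pi$ be a translation built in Lemma \ref{lem-mask}. Enumerate its graph without repetitions by a primitive recursive procedure that produces at most one pair at each step. Let $x$ be the $r$-th word of $L$. If $(y,\pi(y))$ appears at step $r$, put $g(x)=0y$ and $g'(x)=0\pi(y)$. If nothing appears, put $g(x)=g'(x)=1r$. These numberings are primitive recursive and $(c+O(1))$-close, and the value of $E$ has changed by $O(1)$ only. So $E$ is not bounded by a function of $D$ on primitive recursive numberings.
\end{example}

One might still hope for a general formula without an oracle, by letting the translator see a shortest program for $g(x)$. By symmetry of information, this amounts to replacing $H(g'(x)\mid g(x))$ with $H(\pair{g(x),g'(x)})-H(g(x))$. The numberings already built rule this out.

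\begin{proposition}\label{prop-star}
There is a constant $c$ such that, for every $d$, some $c$-close bijective G\"odel numberings $g,g'$ satisfy
\[H(\pair{g(x),g'(x)})>H(g(x))+d\quad\text{for infinitely many }x.\]
\end{proposition}

\begin{proof}
Consider the $c$-close numberings given by Lemma \ref{lem-mask} for the functions $h_m$ in the proof of Theorem \ref{thm-high}. Suppose that, for some $d$, none of these pairs has the stated property. For $u,v$ of length $l(n)$, put
\[P(\pair{n,v})=\sum_u2^{-H(\pair{\pair{n,u},\pair{n,u\oplus v}})}.\]
This function is lower semicomputable, and its sum is at most $1$. For almost all $n\in\dom h_m$, the terms with $u\in G_n$ and the first inequality of \eqref{eq-block} give
\[P(\pair{n,h_m(n)})\ge2^{l(n)-1}\cdot2^{-H(n)-l(n)-c_1-d}.\]
Hence $H(\pair{n,h_m(n)})\le H(n)+d+O(1)$, with a constant independent of $m$.

For each $m$, the injection $n\mapsto\pair{n,h_m(n)}$ can be computed on its domain within a primitive recursive time bound. Theorem \ref{thm-main} with $s=T_0(n)$ gives $H(h_m(n)\mid n)\le d+O(1)$ for almost all $n\in\dom h_m$, again with a constant independent of $m$. This is \eqref{eq-inf} for $A=\emptyset$, with a larger $d$. As before, it implies $\emptyset''\le_T\emptyset'$, which is false.
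\end{proof}

\section{Concluding remarks}

For primitive recursive numberings with primitive recursive decodings, the best eventual bound on $\delta_{g'}-\delta_g$ is, up to a fixed constant, the number of bits needed to translate almost every code. For general numberings, the translation can hold much more information than the measures show. By Theorem \ref{thm-main}, any upper bound on the translation time supplies the excess. We leave the following questions open.
\begin{itemize}
\item Is there an expression for $D(g,g')$ in terms of conditional complexity that is valid, up to a fixed constant, for all G\"odel numberings? Theorem \ref{thm-high} and Proposition \ref{prop-star} exclude the two obvious ones.
\item Does Theorem \ref{thm-main} remain true when $c$ is replaced by an unbounded computable function of $a$, with $t(a)$ also covering the time needed to compute it? Lemma \ref{lem-weight} uses the fact that each candidate has a constant bound.
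\item Do the same results hold for plain Kolmogorov complexity? Our proof of Theorem \ref{thm-main} depends on Kraft's inequality.
\end{itemize}

\begin{thebibliography}{99}

\bibitem{bggo} R. Beigel, W. Gasarch, J. Gill and J. Owings, Terse, superterse, and verbose sets, \emph{Information and Computation} 103 (1993), 68--85.

\bibitem{bmsv} L. Bienvenu, An. Muchnik, A. Shen and N. Vereshchagin, Limit complexities revisited, \emph{Theory of Computing Systems} 47 (2010), 720--736. Theorem numbers refer to the revised version, arXiv:1204.0201.

\bibitem{cj} C. S. Calude and H. J\"urgensen, Is complexity a source of incompleteness?, \emph{Advances in Applied Mathematics} 35 (2005), 1--15.

\bibitem{chaitin} G. J. Chaitin, Information-theoretic limitations of formal systems, \emph{Journal of the ACM} 21 (1974), 403--424.

\bibitem{dh} R. Downey and D. Hirschfeldt, \emph{Algorithmic Randomness and Complexity}, Springer, 2010.

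\bibitem{dlnt} R. Downey, L. Liu, K. M. Ng and D. Turetsky, Limit complexities, minimal descriptions, and $n$-randomness, \emph{Journal of Symbolic Logic}, published online in 2024. Numbering refers to arXiv:2208.02982.

\bibitem{grenet} B. Grenet, Acceptable complexity measures of theorems, arXiv:0910.0045, 2009.

\bibitem{levin} L. A. Levin, Some theorems on the algorithmic approach to probability theory and information theory, dissertation, 1971; arXiv:1009.5894.

\bibitem{loveland} D. W. Loveland, A variant of the Kolmogorov concept of complexity, \emph{Information and Control} 15 (1969), 510--526.

\bibitem{martin} D. A. Martin, Classes of recursively enumerable sets and degrees of unsolvability, \emph{Zeitschrift f\"ur mathematische Logik und Grundlagen der Mathematik} 12 (1966), 295--310.

\bibitem{salehi} S. Salehi, On Chaitin's heuristic principle and halting probability, arXiv:2310.14807, 2023.

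\bibitem{ver} N. K. Vereshchagin, Kolmogorov complexity conditional to large integers, \emph{Theoretical Computer Science} 271 (2002), 59--67.

\end{thebibliography}
\end{document}
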